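# The Price of Lookahead: Sharp Asymptotics of the Finite-State Relative Loss Exponent for Noisy Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual sequence, observed through a known discrete memoryless channel, is to be estimated nearly as well as by the best finite-state machine that looks $d$ symbols ahead. Let $I_d(\varepsilon)$ be the best exponent, uniform over sequences and machines, for the probability of an excess loss above $\varepsilon$. For every channel and loss function on finite alphabets, $I_d(\varepsilon)$ is shown to converge as $d\to\infty$ to a single-letter function $I_\infty(\varepsilon)$. The limit is attained by a symbol-by-symbol rule, and it vanishes exactly when $\varepsilon$ is at most the minimax risk $\varepsilon_0$. Under a rank and support condition, satisfied under Hamming loss by every binary-input channel of positive capacity, it is proved that wherever the exponent is finite,

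$$I_d(\varepsilon)=I_\infty(\varepsilon)+\big(\min\{1,\varepsilon/\varepsilon_0\}+o(1)\big)\frac{\ln d}{2d}.$$

Three further results concern the binary symmetric channel. The exponents below and above $\varepsilon_0$ obey a sharp trade-off. A denoiser that is universal for all lookaheads has exponent zero at small $\varepsilon$, even relative to copying its input. Finally, below $\varepsilon_0$ the discrete universal denoiser (DUDE) misses the optimal exponent by a factor of order at least $\ln d$.

## 1 Introduction

The estimation of an arbitrary sequence from noisy observations goes back to the compound decision problem of Robbins [10]. Feder, Merhav and Gutman [3] showed how to predict a noise-free individual sequence as well as any finite-state machine (FSM). Weissman, Merhav and Baruch [13] then showed that the same predictors remain universal behind a binary symmetric channel (BSC). Universal schemes followed for causal filtering [15] and for non-causal denoising, where the basic algorithm is the DUDE [14].

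It was argued in [13] that expected loss says too little about a sequence that will be seen only once. That paper therefore introduced the *finite-state relative loss exponent*. This is the exponential rate of the probability of falling behind the best $S$-state machine by more than $\varepsilon$, on the worst sequence, with $S$ sent to infinity after the sequence length. The universal predictors were shown to have a positive exponent. The authors asked what the optimal exponent is, and whether a universal scheme attains it.

We take up these two questions for machines that see $d$ future observations. This class contains the sliding-window denoisers of [14]. The argument of [13] depends on causality, which makes the errors of an unbiased loss estimate a martingale difference sequence. With lookahead, one can split time into $d+1$ residue classes and argue within each. For a channel with linearly independent rows, this gives an exponent of order at least $\varepsilon^2/(d+1)$; see [8], [9], [14] for concentration bounds of this kind. We know of no better published lower bound, and of no published upper bound. The lower bounds on excess loss in [12] concern its expectation.

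Our main result determines the optimal exponent $I_d(\varepsilon)$ up to $o(\ln d/d)$. For a BSC with crossover probability $0<p<1/2$ and Hamming loss, it reads

$$I_d(\varepsilon)=\begin{cases}\left(\dfrac{\varepsilon}{p}+o(1)\right)\dfrac{\ln d}{2d}, & 0<\varepsilon\le p,\\[2ex] D(\varepsilon\|p)+(1+o(1))\dfrac{\ln d}{2d}, & p<\varepsilon<1/2.\end{cases}\tag{1}$$

We obtain the limit for all finite alphabets, memoryless channels and loss functions. We obtain the term in $\ln d/d$ under a rank and support condition. The upper bound applies to schemes that see the entire noisy sequence. The matching scheme is sequential, has lookahead $d+o(d)$, and uses knowledge of the channel.

For the BSC, we also show that no single sequence of schemes attains (1) for all $\varepsilon$, and we find the trade-off between its two regimes. Universality over all lookaheads is particularly costly. A denoiser with this property has exponent zero for all $\varepsilon<2p(1-p)(1-2p)$, even against the machine that copies its input. The DUDE with window radius $d$ has exponent $O(1/d)$ for $\varepsilon<p$.

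The closest earlier work is that of Ordentlich [8], who showed how to match two arbitrary denoisers in expectation over a BSC. We borrow his observation that $o(\sqrt n)$ additional flips are statistically invisible and yet make the loss estimable. He also used parities to defeat loss estimators, as we do for the DUDE. Scoring a denoiser on withheld symbols is familiar from self-supervised denoising [1]. We add a recurrence argument along a chain of perturbations, which gives the failure probability responsible for the constant in (1). The upper bound combines a change of measure with the functional representation of Li and El Gamal [7], whose $\frac12\ln n$ redundancy is known from channel simulation [4], [6], [11].

Section 2 fixes notation, and Section 3 defines the exponent and recalls the causal result. Section 4 states and proves the main theorem. Section 5 examines the conflict between reliability and universality. Section 6 lists what remains open. Auxiliary proofs appear in the appendices.

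## 2 Notation Conventions

We write $x_1^n=(x_1,\ldots,x_n)$, use boldface for infinite sequences, and use capitals for random variables. Logarithms are natural. The binary entropy and divergence are $h(\cdot)$ and $D(\cdot\|\cdot)$, and $a*b=a(1-b)+b(1-a)$.

The input, output and reconstruction alphabets $\mathcal X,\mathcal Y,\mathcal A$ are finite. The channel is $W(y|x)$, and every output symbol is possible under some input. The loss $\Lambda:\mathcal X\times\mathcal A\to[0,1]$ is normalized so that $\min_a\Lambda(x,a)=0$ for every $x$. This does not affect differences of losses.

An *estimate* is a distribution on $\mathcal A$, to which $\Lambda$ extends linearly. For strings of length $m$, we put $\lambda(x,a)=\frac1m\sum_i\Lambda(x_i,a_i)$. A *rule* $f$ maps each output symbol to an estimate, and acts on strings symbol by symbol. The *cost* of a distribution $Q$ on $\mathcal X^m\times\mathcal Y^m$ is

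$$C(Q)=E_Q\ln\frac{Q(Y|X)}{W^m(Y|X)}.$$

The *exponent* of a sequence of events $\mathcal E_n$ is $-\limsup_n\frac1n\ln\max_{x_1^n}\Pr(\mathcal E_n)$. The limit in $n$ is always taken first. The symbols $o(\cdot)$ and $O(\cdot)$ refer to growing lookahead or block length. We abbreviate $\Delta_d=(\ln d)/(2d)$.

## 3 The Finite-State Relative Loss Exponent

A *scheme* $F$ assigns $n$ estimates to each $y_1^n$, for every $n$. Its loss is $L_F=\lambda(x_1^n,F(Y_1^n))$. An FSM with lookahead $d\ge0$ starts in a fixed state and operates by

$$s_t=\psi(s_{t-1},Y_t),\qquad \hat x_t=\varphi(s_{t+d})\in\mathcal A,$$

where a fixed symbol is read after time $n$. Let $\pi_{S,d}(x_1^n|Y_1^n)$ be the least loss among such machines with at most $S$ states. Following [13, Section 4.C], define

$$I_d^F(\varepsilon)=\lim_{S\to\infty}\Big[-\limsup_{n\to\infty}\frac1n\ln\max_{x_1^n}\Pr\{L_F-\pi_{S,d}(x_1^n|Y_1^n)>\varepsilon\}\Big],\qquad I_d(\varepsilon)=\sup_F I_d^F(\varepsilon).$$

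There are finitely many machines for each $S$. Hence $I_d^F(\varepsilon)$ is the infimum, over all machines $M$ with lookahead $d$, of the exponent of $\{L_F-L_M>\varepsilon\}$.

Prediction corresponds formally to $d=-1$. In that case the following is known.

**Theorem 1 ([13], Theorem 13)** *For a BSC with $p<1/2$ and Hamming loss, the increasing-order Markov predictor and the incremental parsing predictor of [3] have a positive finite-state relative loss exponent for every $\varepsilon>0$.*

Thus unlimited memory of the past does not destroy exponential reliability. We next ask what access to the future does.

## 4 The Exponent with Lookahead

### A Symbol-by-Symbol Rules and the Main Result

For a distribution $Q$ on $\mathcal X\times\mathcal Y$, let $B(Q)=\min_fE_Q\Lambda(X,f(Y))$ be its Bayes risk. The distributions of finite cost form a simplex. On it, $B$ is concave, $C$ is convex, and both are continuous. Put

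$$\varepsilon_0=\max_{C(Q)=0}B(Q),\qquad \varepsilon_1=\max_{C(Q)<\infty}B(Q).$$

By the minimax theorem, some rule never loses more than $\varepsilon_1$ on a symbol. So $I_d(\varepsilon)=\infty$ for $\varepsilon\ge\varepsilon_1$, and we set $I_\infty(\varepsilon)=\infty$ there.

From now on $0<\varepsilon<\varepsilon_1$. Then no rule has zero loss on all possible pairs $(x,y)$, and so $\varepsilon_0>0$. Define

$$I_\infty(\varepsilon)=\min\{C(Q):B(Q)\ge\varepsilon\}.\tag{2}$$

This function is convex and continuous on $(0,\varepsilon_1)$. It vanishes exactly for $\varepsilon\le\varepsilon_0$.

We associate with $\varepsilon$ a rule $f$ and a *tilted channel* $V$. If $\varepsilon\le\varepsilon_0$, let $V=W$ and let $f$ be a minimax rule, so that $\sum_yW(y|x)\Lambda(x,f(y))\le\varepsilon_0$ for every $x$.

If $\varepsilon>\varepsilon_0$, let $\mu>0$ be a subgradient of (2) at $\varepsilon$. Then

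$$I_\infty(\varepsilon)-\mu\varepsilon=\min_Q[C(Q)-\mu B(Q)]=\max_f\min_Q\,[C(Q)-\mu E_Q\Lambda(X,f(Y))].\tag{3}$$

Let $f$ attain the maximum, and set

$$Z_x=\sum_yW(y|x)e^{\mu\Lambda(x,f(y))},\qquad V(y|x)=\frac{W(y|x)e^{\mu\Lambda(x,f(y))}}{Z_x},\qquad\kappa=\max_x\ln Z_x>0.$$

The last bracket in (3) equals $E_Q\ln[Q(Y|X)/V(Y|X)]-E_Q\ln Z_X$, whose minimum is $-\kappa$. Therefore $I_\infty(\varepsilon)=\mu\varepsilon-\kappa$. For every $x_1^n$ and every event $\mathcal E$, it follows that

$$\Pr{}^W(\mathcal E)=e^{-nI_\infty(\varepsilon)}\Big(\prod_{t=1}^nZ_{x_t}e^{-\kappa}\Big)\,E^V\big[e^{-\mu n(L_f-\varepsilon)}1_{\mathcal E}\big].\tag{4}$$

Call a channel *regular* if its rows are linearly independent and each output symbol is possible either under all inputs or under exactly one.

**Theorem 2** *Let $0<\varepsilon<\varepsilon_1$.*

*1. For every channel, every loss function and every $d\ge1$,*

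$$I_\infty(\varepsilon)\le I_d^f(\varepsilon)\le I_d(\varepsilon)\le I_\infty(\varepsilon)+\min\Big\{1,\frac{\varepsilon}{\varepsilon_0}\Big\}\frac{\ln d+c}{2d},\tag{5}$$

*where $c$ depends only on $|\mathcal X|$.*

*2. If the tilted channel $V$ is regular, then*

$$I_d(\varepsilon)=I_\infty(\varepsilon)+\Big(\min\Big\{1,\frac{\varepsilon}{\varepsilon_0}\Big\}+o(1)\Big)\frac{\ln d}{2d}.\tag{6}$$

*This is attained by sequential schemes with lookahead $d+o(d)$. For $\varepsilon\le\varepsilon_0$, these schemes do not depend on $\varepsilon$.*

**Discussion:** The exponent $I_\infty$ is what the rule $f$ guarantees against a genie who knows the clean sequence. Part 1 says that, on the large deviations scale, machines with long lookahead are nearly as strong as that genie. They can decode a code whose rate is at capacity, provided the noise falls inside the decoding regions. This costs about $\frac12\ln d$ nats per $d$ symbols. Part 2 says that no cheaper way exists, however much memory the machines have.

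**Corollary 3** *Under Hamming loss, (6) holds for every binary-input channel with distinct rows and every $0<\varepsilon<\varepsilon_1$. For the BSC it takes the form (1).*

*Proof:* With two inputs the support condition is automatic. It remains to show that the rows of $V$ differ when $\varepsilon>\varepsilon_0$.

Let $Q^*$ attain (2). Then $B(Q^*)=\varepsilon<1/2$, and $(Q^*,f)$ is a saddle point in (3). Thus $Q^*$ has channel $V$, and $f$ is a Bayes rule for $Q^*$. If the rows of $V$ were equal, $X$ and $Y$ would be independent under $Q^*$, with $X$ biased. Then $f$ would be constant and $V$ would equal $W$, a contradiction.

For the BSC, $B(Q)\le Q\{X\ne Y\}$, and data processing gives $C(Q)\ge D(Q\{X\ne Y\}\|p)$. Both are equalities for a uniform input and a symmetric channel with crossover at most $1/2$. Hence $\varepsilon_0=p$, $\varepsilon_1=1/2$, and $I_\infty(\varepsilon)=D(\varepsilon\|p)$ for $\varepsilon>p$. □

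### B The Upper Bound

For a joint distribution $Q$, let $\sigma^2(Q)$ be the variance of $\ln[Q(X|Y)/Q(X)]$, and put

$$\chi(Q)=\tfrac12\ln\big(2\pi e(\sigma^2(Q)+2)\big).$$

The next lemma is proved in Appendix A.

**Lemma 4** *Let $Q_1,\ldots,Q_J$ be distributions of finite cost on $\mathcal X^m\times\mathcal Y^m$. Attach to each $j$ a pair $(\lambda_j,\chi_j)$ in one of two ways:*

*(i) $\chi_j=0$ and $\lambda_j=E_{Q_j}\lambda(X,g_j(Y))$, where the $i$th output of $g_j:\mathcal Y^m\to\mathcal A^m$ depends only on the first $i+d$ inputs;*

*(ii) $\chi_j=\chi(Q_j)$ and $\lambda_j=0$, which is allowed when $m\le d+1$.*

*For $n$ a multiple of $m$, let $(X_1^n,Y_1^n)$ consist of independent blocks with distributions $Q_1,\ldots,Q_J$, repeated cyclically. If $\limsup_nEL_F>\varepsilon+\frac1J\sum_j\lambda_j$, then*

$$I_d^F(\varepsilon)\le\frac1{Jm}\sum_{j=1}^J\,[C(Q_j)+\chi_j].\tag{7}$$

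In words, an additional $\chi(Q_j)$ nats make some machine perfect on a block, while giving the scheme no additional information.

*Proof of Theorem 2, part 1:* The first inequality is trivial for $\varepsilon\le\varepsilon_0$. For $\varepsilon>\varepsilon_0$ it follows from (4), because $L_f-L_M>\varepsilon$ implies $L_f>\varepsilon$.

For the upper bound, take $m=d+1$. Since $t\ln^2t\le4e^{-2}$ on $[0,1]$, every single-letter $Q$ has $\sigma^2(Q)\le3|\mathcal X|$. Thus $\chi(Q^m)/m\le(\ln d+c)/(2d)$. Moreover, on a block with distribution $Q^m$ that is independent of the other blocks, every scheme has expected per-symbol loss at least $B(Q)$.

If $\varepsilon\ge\varepsilon_0$, let $Q$ attain $I_\infty(\varepsilon')$ for some $\varepsilon'\in(\varepsilon,\varepsilon_1)$. Apply Lemma 4 to the single distribution $Q^m$, of type (ii), and let $\varepsilon'\downarrow\varepsilon$.

If $\varepsilon<\varepsilon_0$, take $Q$ with $C(Q)=0$ and $B(Q)=\varepsilon_0$. Use $Q^m$, of type (ii), for a rational fraction $\alpha>\varepsilon/\varepsilon_0$ of the blocks. In the other blocks, send a constant input through $W$. These blocks are of type (i), with zero cost and $\lambda_j=0$. Since $\limsup_nEL_F\ge\alpha\varepsilon_0>\varepsilon$, Lemma 4 gives $I_d^F(\varepsilon)\le\alpha\chi(Q^m)/m$. Let $\alpha\downarrow\varepsilon/\varepsilon_0$. □

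### C A Sequential Scheme

The scheme rests on the following lemma, proved in Appendix B. Only $\theta=0$ is needed for Theorem 2. Positive $\theta$ is used in Section 5.

**Lemma 5** *Let $V$ be regular, let $f$ be a rule, and let $0\le\theta<1/2$. There is $c_1>0$ such that the following holds for all large $\ell$, with*

$$\eta=1/\ln\ell,\qquad\gamma=\exp(-c_1\ell^\theta\ln^3\ell),\qquad\beta=\ell^{\theta-1/2}\ln^8\ell.$$

*To every map $g:\mathcal Y^\ell\to\mathcal A^\ell$ one can assign a string of estimates $\hat g(Y,\omega)$ and a score $v(Y,\omega)\in[0,1]$. Here $\omega$ is independent auxiliary randomness whose distribution does not depend on $g$. For every $x\in\mathcal X^\ell$, if $Y\sim V^\ell(\cdot|x)$ and $\bar\lambda=E\lambda(x,f(Y))$, then*

$$\Pr\{\lambda(x,\hat g)>v+\eta\ \text{ or }\ v>\bar\lambda+2\eta\}\le\gamma,\tag{8}$$

$$\Pr\{v>\lambda(x,g(Y))+2\eta\}\le\beta.\tag{9}$$

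In words, the score is a highly reliable upper bound on the loss of $\hat g$, and it is essentially no worse than the risk of $f$. For $\theta=0$, the map $g$ itself beats the score with probability at most $\ell^{-1/2+o(1)}$, however irregular $g$ may be.

*Construction.* Let $\ell=\lceil d/\ln d\rceil$ and $r=\lceil d/\ell\rceil+1$, so that $d+\ell\le r\ell\le d+2\ell$. Divide time into $N=\lfloor(n-d)/\ell\rfloor$ blocks of length $\ell$. Fewer than $d+\ell$ symbols remain, and we estimate them by $f$.

For a machine $M$ with lookahead $d$ and a block $b$, let $g_{M,b}$ map a hypothetical content of block $b$ to the estimates of $M$ on that block. All other observations are held at their actual values. This map is determined by the observations before the block and the $d$ observations after it. Apply Lemma 5 to it, with a fresh $\omega_b$ for each block, to obtain $\hat g_{M,b}$ and $v_{M,b}$.

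The randomized scheme $G$ outputs $\sum_Mw_{M,b}\hat g_{M,b}$ on block $b$. The weights are chosen by regret matching [5], separately in each residue class of blocks modulo $r$. Fix positive numbers $q_M$ that sum to one over the countably many machines, and put

$$\bar v_b=\sum_Mw_{M,b}v_{M,b},\qquad\Gamma_{M,b}=\sum_{b'<b,\ b'\equiv b\ (\mathrm{mod}\ r)}(\bar v_{b'}-v_{M,b'}),\qquad w_{M,b}\propto q_M(\Gamma_{M,b})_+.$$

If all the positive parts vanish, take $w_{M,b}=q_M$.

In either case $\sum_Mq_M(\Gamma_{M,b})_+(\bar v_b-v_{M,b})=0$. Since $(a+u)_+^2\le a_+^2+2a_+u+u^2$, the sum $\sum_Mq_M(\Gamma_{M,b})_+^2$ grows by at most one from $b$ to $b+r$. Consequently, for every $M$ and every realization,

$$\sum_{b=1}^N\bar v_b\le\sum_{b=1}^Nv_{M,b}+r\sqrt{N/q_M}.\tag{10}$$

The randomization can be removed. Let $\bar F$ be the average over $\omega$ of a randomized scheme $F$. The loss is linear in the estimates and $L_F-L_M\le1$, so for $n\ge1/\varepsilon$,

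$$\Pr\{L_{\bar F}-L_M>\varepsilon\}\le n\Pr\{L_F-L_M>\varepsilon-1/n\}.\tag{11}$$

It therefore suffices to analyze randomized schemes at the threshold $\varepsilon-1/n$.

*Analysis when the channel is $V$.* Fix $x_1^n$ and $M$. Let $\bar\lambda_b$ be the expected loss of $f$ on block $b$. Let $\zeta_b$ indicate the event in (9) for $g_{M,b}$. For each machine $M'$, let $\xi_{M',b}$ indicate the event in (8) for $g_{M',b}$. Define $\xi_b$ as the largest of three quantities:

- $\xi_{M,b}$;
- $\sum_{M'}w_{M',b}\,\xi_{M',b}$;
- the indicator that $f$ loses less than $\bar\lambda_b-\eta$ on block $b$.

Let $\mathcal F_b$ be generated by the observations and randomization of the blocks before $b$. The weights $w_{M',b}$ are $\mathcal F_b$-measurable, while $\xi_b$ and $\zeta_b$ are $\mathcal F_{b+r}$-measurable. Apply Lemma 5 conditionally on everything outside block $b$, and use Hoeffding's inequality for the third quantity. This gives

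$$E[\xi_b|\mathcal F_b]\le3\gamma,\qquad E[\zeta_b|\mathcal F_b]\le\beta.$$

Suppose that $z_b\in[0,1]$ is $\mathcal F_{b+r}$-measurable and $E[z_b|\mathcal F_b]\le u<1$. By convexity, $E[u^{-z_b}|\mathcal F_b]\le2$. If $\sum_bz_b\ge\alpha N$, some residue class contributes at least $\alpha N/r$. Markov's inequality in each class gives

$$\Pr\Big\{\sum_bz_b\ge\alpha N\Big\}\le r\,2^{N/r+1}u^{\alpha N/r}.$$

The exponent of this event is therefore at least $[\alpha\ln(1/u)-\ln2]/(r\ell)$. Write $\bar\xi$ and $\bar\zeta$ for the averages over the $N$ blocks. For some $c_2>0$, for large $d$, and uniformly in $\alpha\in(0,1]$, we obtain:

$$\{\bar\xi\ge\eta\}\ \text{ has exponent at least }\ c_2\,d^{\theta-1}(\ln d)^{2-\theta},\tag{12}$$

$$\{\bar\zeta\ge\alpha\}\ \text{ has exponent at least }\ \big(\alpha(1-2\theta)-o(1)\big)\Delta_d.\tag{13}$$

On block $b$, the loss of $G$ is at most $\bar v_b+\eta+\xi_b$. We always have $v_{M,b}\le\bar\lambda_b+2\eta+\xi_b$. If $\zeta_b=0$, then $v_{M,b}$ also exceeds the block loss of $M$ by at most $2\eta$. Combine these facts with (10). For all large $n$, on the event $\{\bar\xi<\eta\}$,

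$$L_G\le\frac1N\sum_b\bar\lambda_b+6\eta,\qquad L_f\ge\frac1N\sum_b\bar\lambda_b-3\eta,\tag{14}$$

$$L_G\le L_M+\frac1N\sum_b\zeta_b\bar\lambda_b+6\eta.\tag{15}$$

*Proof of Theorem 2, part 2:* Only the lower bound remains. Construct $G$ from the pair $(V,f)$ associated with $\varepsilon$, using $\theta=0$. Its lookahead is less than $d+\ell$.

First let $\varepsilon\le\varepsilon_0$. Then $V=W$ and $\bar\lambda_b\le\varepsilon_0$. By (15), for large $n$ the event $L_G-L_M>\varepsilon-1/n$ forces

$$\bar\xi\ge\eta\qquad\text{or}\qquad\bar\zeta\ge(\varepsilon-7\eta)/\varepsilon_0.\tag{16}$$

The result follows from (11)–(13).

Now let $\varepsilon>\varepsilon_0$, and use the mixture

$$F=(1-\tau)f+\tau G,\qquad\tau=(\ln d)^{3/2}/d.$$

Put $T=L_M+\tau(L_f-L_G)$, so that $T\ge-\tau$. On the event $\mathcal E=\{L_F-L_M>\varepsilon-1/n\}$ we have $L_f-\varepsilon>T-1/n$. Hence (4) gives

$$\Pr{}^W(\mathcal E)\le e^{\mu}e^{-nI_\infty(\varepsilon)}\Big(\prod_tZ_{x_t}e^{-\kappa}\Big)E^Ve^{-\mu nT}.\tag{17}$$

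Fix $0<\rho<1/2$. Call a symbol $x$ *idle* if $Z_x=1$. At every other symbol, the risk of $f$ under $V$ is at least some $c_0>0$.

If at least $\rho n$ of the $x_t$ are idle, the last two factors of (17) multiply to at most $e^{-n(\kappa\rho-\mu\tau)}$. This is below $e^{-n\Delta_d}$ for large $d$. Otherwise, bound the product by one and split the expectation into three parts.

(a) On $\{\bar\xi\ge\eta\}$, use $T\ge-\tau$ and (12). This part has exponent at least $c_2(\ln d)^2/d-\mu\tau$, which exceeds $\Delta_d$ for large $d$.

(b) On $\{\bar\xi<\eta,\ \bar\zeta\ge1-2\rho\}$, (14) gives $T\ge-9\eta\tau$, and $\eta\tau=o(\Delta_d)$. By (13), this part has exponent at least $(1-2\rho-o(1))\Delta_d$.

(c) On $\{\bar\xi<\eta,\ \bar\zeta<1-2\rho\}$, the blocks with $\zeta_b=0$ contain at least $2\rho N\ell-\rho n$ symbols that are not idle. By (14) and (15), for large $n$,

$$L_f-L_G\ge\frac1N\sum_b(1-\zeta_b)\bar\lambda_b-L_M-9\eta\ge c_0\rho-L_M-10\eta.$$

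Thus $\mu T\ge\mu\tau(c_0\rho-10\eta)\ge\Delta_d$ for large $d$.

How large $d$ must be does not depend on $M$ or on $x_1^n$. By (11), $I_d^{\bar F}(\varepsilon)\ge I_\infty(\varepsilon)+(1-2\rho-o(1))\Delta_d$. The scheme does not depend on $\rho$, so we may let $\rho\downarrow0$. □

## 5 Reliability versus Universality

Throughout this section, the channel is a BSC with $0<p<1/2$ and the loss is Hamming.

The following construction will be used twice. Given any random block $Y$ of length $m$, let $X=Y\oplus R$, where $R$ is independent of $Y$ and has i.i.d. Bernoulli($p$) components. We call this the *reversed explanation* of $Y$. Its cost is

$$mh(p)-H(Y|X)=H(X)-H(Y)\le m\ln2-H(Y).\tag{18}$$

### A Small and Large Excess Losses

Theorem 2 uses different schemes below and above $p$. To quantify the conflict between the two ranges, call a sequence of schemes $\{F_d\}$ *$\theta$-safe* if, for every $\varepsilon'>p$,

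$$I_d^{F_d}(\varepsilon')\ge d^{\theta-1}\quad\text{for all large }d.$$

**Theorem 6** *1. For $0<\theta<1/2$, there is a $\theta$-safe sequence such that for every $0<\varepsilon<p$,*

$$I_d^{F_d}(\varepsilon)\ge(1-2\theta-o(1))\,\frac{\varepsilon}{p}\,\frac{\ln d}{2d}.$$

*2. For $0<\theta\le1/2$ and $0<\varepsilon<p$, every $\theta$-safe sequence satisfies*

$$I_d^{F_d}(\varepsilon)\le(1-2\theta+o(1))\,\frac{\varepsilon}{p}\,\frac{\ln d}{2d}.$$

*3. For $1/2<\theta<1$ and $0<\varepsilon<p$, every $\theta$-safe sequence has $I_d^{F_d}(\varepsilon)=0$ for all large $d$.*

In particular, a sequence that attains the leading term of (1) at every $\varepsilon'\in(p,1/2)$ eventually has exponent zero at each $\varepsilon<p$.

*Proof:* For part 1, use the scheme of Subsection 4.C with $V=W$, the minimax rule, and the given $\theta$. The bound for $\varepsilon<p$ follows from (11)–(13) and (16). For $\varepsilon'>p$ and large $d$, (14) shows that an excess loss above $\varepsilon'-1/n$ forces $\bar\xi\ge\eta$. Safety then follows from (12).

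For parts 2 and 3, fix $0<\theta'<\theta$, with $\theta'>1/2$ in part 3. Let $m=d+1$ and $k=m^{\theta'}$. Let $R'$ be an i.i.d. Bernoulli($p$) block. In part 2, condition it on having weight within $k$ of $pm$. By the local limit theorem, this event has probability at least a constant times $k/\sqrt m$. In part 3, do not condition.

In both cases $H(R')\ge mh(p)-O(k)$. In the conditioned case this holds because each value has probability at most $e^{-mh(p)+O(k)}$.

Draw $\lceil2^me^{-mh(p+k/m)}/m\rceil$ independent uniform codewords, and decode to a codeword within distance $pm+k$. The Hamming ball of that radius has at most $e^{mh(p+k/m)}$ points. The noise $R'$ leaves the ball with probability at most $1/m$ for large $m$. Hence some code has error probability at most $2/m$ under additive noise $R'$.

Let $Q'$ be the joint distribution of a uniformly chosen word of this code and its noisy version $Y$. By Fano's inequality, $H(Y)\ge m\ln2-O(k)$. The cost $C(Q')$ is minus the logarithm of the probability of the conditioning event. Therefore

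$$C(Q')\le(\tfrac12-\theta')\ln m+O(1)\ \text{ in part 2},\qquad C(Q')=0\ \text{ in part 3}.\tag{19}$$

Fix a rational $\alpha\in(\varepsilon/p,1)$. Form $\mathbf Y$ from independent blocks in a periodic pattern. A fraction $\alpha$ of them have the output distribution of $Q'$, and the others are uniform. Let

$$e_d=\limsup_nE\lambda(Y_1^n,F_d(Y_1^n)),$$

where $n$ runs through the multiples of $m$. This measures how much the scheme alters its input. We now explain $\mathbf Y$ in two ways.

First use the reversed explanation in every block, with type (ii). By (18), each block costs $O(k)$. All probabilities $Q(x|y)$ and $Q(x)$ lie in $[p^m,1]$, so $\chi_j=O(\ln m)$. Also $\limsup_nEL_{F_d}=p+(1-2p)e_d$. If this exceeds some fixed $\varepsilon'>p$, Lemma 4 gives $I_d^{F_d}(\varepsilon')=O(d^{\theta'-1})$. Safety excludes this for large $d$. Since $\varepsilon'>p$ is arbitrary, $e_d\to0$.

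Next use $Q'$ and its decoder in the coded blocks. In the other blocks, use a uniform input to the BSC and the identity map. All blocks are now of type (i), and the average of the $\lambda_j$ is at most $(1-\alpha)p+2/m$. The triangle inequality gives

$$\limsup_nEL_{F_d}\ge p-k/m-e_d.$$

Since $\alpha p>\varepsilon$, Lemma 4 applies for large $d$ and gives $I_d^{F_d}(\varepsilon)\le\alpha C(Q')/m$. Part 3 follows from (19). Part 2 follows on letting $\alpha\downarrow\varepsilon/p$ and $\theta'\uparrow\theta$. □

### B Universal Denoisers

Call $F$ *universal* if $\limsup_nL_F\le\limsup_nL_M$ almost surely, for every $\mathbf x$ and every FSM $M$ of any lookahead. This is implied by the non-causal analogue of the guarantee in [13, Theorem 7]. For such schemes the analogue of Theorem 1 fails.

**Theorem 7** *If $F$ is universal, then $I_d^F(\varepsilon)=0$ for every $d\ge0$ and every $0<\varepsilon<2p(1-p)(1-2p)$. The exponent is already zero relative to the machine $\hat x_t=Y_t$.*

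Note that $p+2p(1-p)(1-2p)=p*p*p$. Thus a universal denoiser cannot guarantee, with any positive exponent, that its output is better than the result of three passes through the channel. The mechanism is related to the loss incurred by posterior sampling in Donoho's Kolmogorov sampler [2].

*Proof:* Fix $0<a<p$ and $\delta>0$. By the coding theorem and Fano's inequality, there is a code of some length $m$ for the BSC($a*p$) with error probability at most $\delta$ and output entropy at least $m(\ln2-\delta)$.

Let $\tilde{\mathbf X}$ be a concatenation of independent, uniformly chosen codewords. Obtain $\mathbf X'$ from it through a BSC($a$), and obtain $\mathbf Y$ from $\mathbf X'$ through the BSC($p$). The block decoder is an FSM whose asymptotic loss on $\mathbf X'$ is almost surely at most $a+\delta$. Universality, Fubini's theorem and Fatou's lemma give

$$\limsup_nE\lambda\big((X')_1^n,F(Y_1^n)\big)\le a+\delta.$$

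Given $\tilde{\mathbf X}$ and $\mathbf Y$, the probability that $X'_t\ne\tilde X_t$ is at most $a(1-p)/(a*p)$. Write this bound as $(1-c_3)/2$, where $c_3>0$ depends only on $a$ and $p$. Then

$$E\lambda\big((X')_1^n,F(Y_1^n)\big)\ge a+c_3\,E\lambda\big(\tilde X_1^n,F(Y_1^n)\big).$$

So the expected distance of the output of $F$ from $\tilde{\mathbf X}$ is asymptotically at most $\delta/c_3$.

Now let $\mathbf X$ be the reversed explanation of $\mathbf Y$. By (18), it costs at most $\delta m$ per block. The sequence $\mathbf X\oplus\tilde{\mathbf X}$ is i.i.d. Bernoulli($a*p*p$). Hence the expected loss of $F$ on $\mathbf X$ is asymptotically at least $a*p*p-\delta/c_3$, while that of the identity map is $p$.

Lemma 4, with type (i) and the identity map, bounds the exponent by $\delta$ whenever $\varepsilon<a*p*p-p-\delta/c_3$. The machine supplied by its proof simply copies its input. Let $\delta\downarrow0$, and then let $a\uparrow p$. □

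### C The DUDE

The DUDE of radius $d$ counts the windows of length $2d+1$ in the noisy sequence. We need only one of its properties [14]. It leaves $Y_t$ unchanged whenever the window centered at $t$, with its middle bit flipped, does not occur in the sequence.

**Claim 8** *For $0<\varepsilon<p$, the DUDE of radius $d$ satisfies $I_d^{\rm DUDE}(\varepsilon)\le(\ln2+o(1))/d$.*

The proof, in Appendix C, shows that one parity condition per window suffices to stop the DUDE from correcting any bit. By (1), its exponent falls short of the optimum by a factor of order at least $\ln d$.

## 6 Conclusion and Future Directions

With long lookahead, finite-state machines become as hard to compete with, on the large deviations scale, as a genie who knows the clean sequence. When the tilted channel is regular, the remaining difference is of order $\ln d/d$, and we have found its constant. For the BSC, optimality at small excess losses conflicts with optimality at large ones, and universality over all lookaheads rules out a positive exponent at small excess losses.

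Several questions remain. We have not determined $I_d$ for a fixed $d$, nor the second term when the tilted channel is not regular. Our scheme needs to know the channel, and it mixes over all machines, so it is not a practical algorithm. We also do not claim that its almost sure excess loss is exactly zero at a fixed $d$. Whether that requirement changes the constant in (6) is open.

## Appendix A

We first record a form of the strong functional representation lemma. The construction is that of [7], and bounds with this redundancy are known [4], [6], [11]. A short proof is included for completeness.

**Lemma 9** *Let $(X,Y)\sim Q$ take finitely many values. There is a random function $U$, independent of $Y$, such that $(U(Y),Y)\sim Q$ and*

$$H(U(Y)|U)\le I(X;Y)+\chi(Q).$$

*Proof:* For $x$ with $Q(x)>0$, let the $T_x$ be independent exponential variables with rates $Q(x)$, independent of $Y$. Let $U(y)$ minimize $T_xQ(x)/Q(x|y)$ over $x$. These variables are exponential with rates $Q(x|y)$. Hence $U(y)\sim Q(\cdot|y)$, and the minimum $\Theta$ is a standard exponential variable independent of the minimizer.

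With $X=U(Y)$, it follows that

$$\ln T_X=\ln\Theta+\ln\frac{Q(X|Y)}{Q(X)}$$

has mean at most $I(X;Y)$ and variance $\sigma^2(Q)+\pi^2/6$. Let $q$ be the log-normal density whose logarithmic mean and variance are those of $\ln T_X$. Then $E[-\ln q(T_X)]\le I(X;Y)+\chi(Q)$.

The conditional distribution of $X$ given $(T_x)$ depends only on $U$. Compare it with the distribution proportional to $q(T_x)$ to obtain

$$H(X|U)\le E[-\ln q(T_X)]+E\ln\sum_xq(T_x).$$

The density of $T_x$ is at most $Q(x)$, so $E\sum_xq(T_x)\le1$. By Jensen's inequality, the last term is nonpositive. □

Let $Q^{(u)}$ be the distribution of $(u(Y),Y)$. Its cost is $H(u(Y))-H(Y)-E\ln W^m(Y|u(Y))$. Averaging over $U$ gives

$$E\,C(Q^{(U)})=C(Q)+H(X|U)-I(X;Y)\le C(Q)+\chi(Q).\tag{A.1}$$

*Proof of Lemma 4:* Let $\bar c$ be the right side of (7). Take any $\delta>0$ such that the hypothesis holds with a margin greater than $3\delta$.

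For each block of type (ii) among the first $N_0J$ blocks, draw an independent function as in Lemma 9. Call the collection $\mathbf U$, and reuse it with period $N_0J$. Generate $\mathbf Y$ as in the statement, independently of $\mathbf U$. In a block of type (ii), obtain the clean block by applying its function to the noisy block. In a block of type (i), draw the clean block independently from $Q_j(\cdot|Y)$.

Each clean block has the same joint distribution with $Y_1^n$ as in the statement. Therefore $EL_F$ is unchanged.

Given $\mathbf U=\mathbf u$, the blocks are independent and their distributions are periodic. Let $c(\mathbf u)$ be their cost per symbol. By (A.1) and the law of large numbers, we can fix $N_0$ so that $\Pr\{c(\mathbf U)>\bar c+\delta\}\le\delta$.

Let $M_{\mathbf u}$ apply $g_j$ in blocks of type (i). In blocks of type (ii), let it recover the clean block and output estimates of zero loss. It needs only a clock modulo $N_0Jm$ and the last $m+d$ observations. It is therefore an FSM with lookahead $d$.

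For infinitely many $n$, we have $E[L_F-L_{M_{\mathbf U}}]>\varepsilon+3\delta$. The difference is at most one, and $\mathbf U$ takes finitely many values. So there is a single $\mathbf u$ with $c(\mathbf u)\le\bar c+\delta$ for which the conditional expectation exceeds $\varepsilon+2\delta$ for infinitely many $n$.

Write $P$ for the distribution given this $\mathbf u$, and let $\mathcal E=\{L_F-L_{M_{\mathbf u}}>\varepsilon\}$. For those $n$, we have $P(\mathcal E)\ge2\delta$. Under $P$, the variable $\ln[P(Y_1^n|X_1^n)/W^n(Y_1^n|X_1^n)]$ is a sum of independent bounded terms whose mean per symbol tends to $c(\mathbf u)$. It exceeds $n(\bar c+2\delta)$ with vanishing probability. Hence, for infinitely many $n$,

$$\max_{x_1^n}W^n(\mathcal E|x_1^n)\ge\sum_{x_1^n}P(x_1^n)W^n(\mathcal E|x_1^n)\ge\delta e^{-n(\bar c+2\delta)}.$$

Thus $I_d^F(\varepsilon)\le\bar c+2\delta$. Let $\delta\downarrow0$. □

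## Appendix B

*Proof of Lemma 5:* Let $\mathcal Y_+$ be the set of outputs that are possible under all inputs. Any other output $z$ identifies its input, which we denote by $x(z)$. If $\mathcal Y_+$ is empty, the input is observed exactly, and we take $v=0$ and estimates of zero loss. Assume it is not empty, and put

$$\nu=\ell^\theta\ln^5\ell,\qquad\delta=\nu/\ell,\qquad K=\lfloor\sqrt\ell/(\nu\ln\ell)\rfloor.$$

Let $Y^{(0)}=Y$. To obtain $Y^{(j+1)}$ from $Y^{(j)}$, select each coordinate independently with probability $\delta$, and overwrite it with an independent uniform symbol of $\mathcal Y_+$. These choices constitute $\omega$. Then $Y^{(j)}$ is the output for $x$ of the memoryless channel

$$V_j(z|x)=(1-\delta)^jV(z|x)+\big(1-(1-\delta)^j\big)\frac{1\{z\in\mathcal Y_+\}}{|\mathcal Y_+|},$$

which has the same zeros as $V$. Let $\mathcal H$ be the set of coordinates selected in the first step. We consider the $K+1$ candidates

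$$f(Y^{(1)}),\quad g(Y^{(1)}),\quad\ldots,\quad g(Y^{(K)}).$$

*Scores.* The rows of $V$ are linearly independent. So for each $z\in\mathcal Y_+$ and each estimate $a$, we can solve

$$\sum_yV(y|x')\phi(y,z,a)=|\mathcal Y_+|\,V_1(z|x')\Lambda(x',a),\qquad x'\in\mathcal X.$$

Using a fixed right inverse of $V$ makes $\phi$ bounded uniformly in $\ell$. Give a candidate $a_1^\ell$ the score

$$\frac1\nu\sum_{i\in\mathcal H}\phi(Y_i,Y_i^{(1)},a_i)+\frac1\ell\sum_{i:\,Y_i^{(1)}\notin\mathcal Y_+}\Lambda\big(x(Y_i^{(1)}),a_i\big),\tag{B.1}$$

truncated to $[0,1]$. Let $\hat g$ be a candidate with the smallest score, and let $v$ be that score.

Condition on $Y^{(1)},\ldots,Y^{(K)}$. The candidates are then fixed, and the pairs $(1\{i\in\mathcal H\},Y_i)$ are independent. If $Y_i^{(1)}\notin\mathcal Y_+$, then $i\notin\mathcal H$ and $x(Y_i^{(1)})=x_i$. If $Y_i^{(1)}=z\in\mathcal Y_+$, the conditional probability of $\{i\in\mathcal H,\ Y_i=y\}$ is

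$$\frac{\delta V(y|x_i)}{|\mathcal Y_+|\,V_1(z|x_i)}.$$

It follows that (B.1) has conditional mean $\lambda(x,a)$. Its first sum has bounded independent terms and variance $O(\nu)$.

By Bernstein's inequality, a given score differs from the true loss by more than $\eta$ with probability at most $2e^{-c'\eta^2\nu}$, for some $c'>0$. Here $\eta^2\nu=\ell^\theta\ln^3\ell$. The candidate $f(Y^{(1)})$ has expected loss at most $\bar\lambda+\delta$. By Hoeffding's inequality, its loss exceeds $\bar\lambda+\eta$ with probability at most $e^{-2(\eta-\delta)^2\ell}$.

Take a union bound and a suitable $c_1$. Outside an event of probability $\gamma$, all scores are accurate to within $\eta$, and $f(Y^{(1)})$ loses at most $\bar\lambda+\eta$. This proves (8).

*Recurrence.* The remaining step adapts the counting behind Poincaré's recurrence theorem. Continue the chain to time $2K$, and put $l_j=\lambda(x,g(Y^{(j)}))$. For $0\le i\le K$, let

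$$A_i=\{l_j>l_i+\eta\ \text{ for all }i<j\le i+K\}.$$

Along the indices $i\le K$ at which $A_i$ occurs, $l_i$ increases by more than $\eta$ from each index to the next. Since $l_i\in[0,1]$, at most $1+1/\eta$ of these events occur. Hence

$$\sum_{i=0}^K\Pr(A_i)\le1+1/\eta.\tag{B.2}$$

The chain is time-homogeneous. So $\Pr(A_i)=E\,\Psi(Y^{(i)})$ for a single function $\Psi$ with values in $[0,1]$.

For $i\le K$, the channels $V_i$ and $V$ have the same zeros and differ entrywise by at most $K\delta\le1/(\sqrt\ell\ln\ell)$. Under $V$, the independent variables $\ln[V(Y_t|x_t)/V_i(Y_t|x_t)]$ are therefore $O(K\delta)$, with means $O(K^2\delta^2)$. Their sum has mean $O(1/\ln^2\ell)$. By Hoeffding's inequality, it exceeds one with probability at most $e^{-c''\ln^2\ell}$, for some $c''>0$. A change of measure gives

$$\Pr(A_0)\le e\Pr(A_i)+e^{-c''\ln^2\ell}.$$

Average over $i$ and use (B.2):

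$$\Pr(A_0)\le\frac{e(1+\ln\ell)}{K+1}+e^{-c''\ln^2\ell}=O(\ell^{\theta-1/2}\ln^7\ell).$$

Outside $A_0$, some candidate loses at most $\lambda(x,g(Y))+\eta$. If its score is accurate, then $v\le\lambda(x,g(Y))+2\eta$. The probability in (9) is thus at most $\Pr(A_0)+\gamma$, which is at most $\beta$ for large $\ell$. All the estimates are uniform in $x$ and $g$. □

## Appendix C

*Proof of Claim 8:* Let $m=d+1$, and read indices cyclically. Choose $u\in\{0,1\}^m$ such that

$$\sum_i(-1)^{u_i+u_{i+s}}\le m/2\qquad\text{for every shift }s\not\equiv0\pmod m.$$

For a uniformly random word, each of these sums has mean zero and changes by at most four when one bit changes. The bounded differences inequality and a union bound show that $u$ exists for large $m$. Let $\mathbf x=uuu\cdots$. A machine that counts modulo $m$ has zero loss on $\mathbf x$.

Call a noise block $R\in\{0,1\}^m$ *good* if its weight is even and

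$$\Big|\sum_{i\in\mathcal J}\big((-1)^{R_i}-(1-2p)\big)(-1)^{u_i+u_{i+s}}\Big|\le m^{2/3}$$

for every interval $\mathcal J\subseteq\{1,\ldots,m\}$ and every shift $s$. By Hoeffding's inequality, a block is good with probability at least $1/2-o(1)$.

Let $n$ be a multiple of $m$, and suppose that all $n/m$ noise blocks are good. Consider the correlation $\sum_i(-1)^{z_i+u_i}$ of a length-$m$ substring $z$ of $Y_1^n$ with $u$. If $z$ is aligned with a block, this is at least $(1-2p)m-m^{2/3}$. Otherwise it is at most $(1-2p)m/2+2m^{2/3}$. For large $m$, these bounds differ by more than two.

Suppose that two windows of length $2d+1$ differ only in their middle bit. The first contains the whole block in which its middle bit lies. The corresponding substring of the second differs from that block in one bit, so its correlation differs by two. It must therefore also be aligned with a block. This is impossible, because every noisy block has the parity of $u$.

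Hence the DUDE changes no bit, apart from at most $2d$ bits at the ends. The case $s=0$ of the definition of a good block shows that its loss is at least $p-m^{-1/3}-2d/n$. This exceeds $\varepsilon$ for large $d$ and $n$. The event that all blocks are good has probability at least $(1/2-o(1))^{n/m}$, which proves the claim. □
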